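# POLYNOMIAL-TIME AGGREGATE CLASSIFIER FOR MANY DATABASES, WITH PURE PARTY-LEVEL PRIVACY AND RECORD-LEVEL ACCURACY FOR CONSTANT ε

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of K parties holds m independent records from a common distribution on the unit ball of ℝ^d, and n = Km. We give a polynomial-time method for λ-regularized logistic regression that is ε-differentially private against the replacement of an entire database. For ε, λ ≤ 1 and K at least d/(λε) times logarithmic factors, its excess risk is O(1/(λεn) + d²/(λε²n²)) at any fixed confidence level. For constant ε and d ≥ max{24, 1/λ}, this is within a constant factor of the best risk available when only single records are protected. The method extends to databases of unequal public sizes. It uses a trusted processor and O(log n) rounds.

## FIELD OF THE INVENTION

This work concerns private learning from data held by several parties, and in particular the efficient computation of a classifier that protects each party's whole database.

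## BACKGROUND OF THE INVENTION

Suppose that many clinics train one diagnostic classifier. Record-level differential privacy hides any single patient. It need not hide a fact shared by the patients of one clinic, such as a high rate of complications. A clinic may therefore ask that the classifier have almost the same distribution whatever its database contains. This is party-level privacy, also called user-level privacy.

Pathak, Rane and Raj (*Multiparty differential privacy via aggregation of locally trained classifiers*, NIPS 2010; U.S. Patent 8,375,030) average local logistic classifiers and add noise scaled to the size $n_{(1)}$ of the smallest database. Their guarantee is pure record-level privacy. For λ ≤ 1 and failure probability β, they state a true excess risk of order

$$\frac{\big(K+d\log(d/\beta)/\varepsilon\big)^2}{\lambda^2n_{(1)}^2}+\frac{\log(1/\beta)}{\lambda n}.$$

Rajkumar and Agarwal (AISTATS 2012), Jayaraman et al. (NeurIPS 2018) and Kirschte et al. (arXiv:2211.02003) reduce the noise, still at the record level. For pooled data, the pure record-level benchmark is $1/(\lambda n)+d^2/(\lambda\varepsilon^2n^2)$; see Chaudhuri, Monteleoni and Sarwate (JMLR 2011) and Bassily, Smith and Thakurta (FOCS 2014).

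Party-level convex learning has mostly been studied under the weaker (ε,δ) definition. See Levy et al. (arXiv:2102.11845), Ghazi et al. (arXiv:2305.04912), Asi and Liu (arXiv:2311.03797) and Lowy (arXiv:2611.28460). Under pure privacy, the general methods of Ghazi et al. (arXiv:2309.12500) and Agarwal et al. (arXiv:2405.20405) are computationally inefficient. Kamath et al. (arXiv:2610.31612) give an efficient method for a different task, learning discrete distributions.

The known efficient tools lose up to a factor of d even for estimating a mean in the unit ball.

- Clipping the parties' averages and adding Laplace noise gives squared error $\tilde O(1/n+d^2m/(\varepsilon^2n^2))$.
- The estimator of Hopkins, Kamath and Majid (STOC 2022), applied to those averages, gives $\tilde O(d/(\varepsilon n))$.

We know of no earlier polynomial-time method that removes this loss.

## SUMMARY OF THE INVENTION

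We compute a classifier with pure party-level privacy in time polynomial in n. For identically distributed independent records, and a number of parties satisfying condition (1) below, its excess logistic risk is

$$O\left(\frac{\log(1/\beta)}{\lambda\varepsilon n}+\frac{(d+\log(1/\beta))^2}{\lambda\varepsilon^2n^2}\right).$$

This bound has no logarithm of n or d, and for given n it does not depend on m. Mean estimation is a special case. For constant ε, m = d and $K=\tilde\Theta(d)$, the two earlier bounds give squared error $\tilde O(1/d)$, whereas ours gives $\tilde O(1/d^2)$.

The method rests on three observations.

First, a party's gradient is nearly orthogonal to most noise vectors. Gaussian noise is therefore safe except at rare outputs. A semidefinite program corrects the density at those outputs and keeps it log-concave.

Second, the program is accurate only if the noise is wider in directions where the data vary strongly. A short matrix recursion finds a suitable shape and is stable on every input. The shape is never published.

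Third, one private gradient suffices to halve the error, because a single party has little influence on the curvature of the objective.

Several ingredients are borrowed:

- The exponential mechanism is due to McSherry and Talwar (FOCS 2007). Its combination with semidefinite scores and log-concave sampling is due to Hopkins, Kamath and Majid.
- Clipping each party's share of a score appears in Ghazi et al. (arXiv:2309.12500).
- Noise shaped by an unpublished covariance appears in Brown et al. (NeurIPS 2021). Our recursion resembles the preconditioning of Kamath, Li, Singhal and Ullman (COLT 2019).
- The update combines the objective perturbation of Chaudhuri and Monteleoni (NIPS 2008) with the gradient-corrected objective of Shamir, Srebro and Zhang (ICML 2014). Shrinking the error over rounds is a standard localization device.

### Definitions

Party j holds the database $D_j=(z_{j1},\dots,z_{jm})$, and n = Km. The *loss* f(w;z) is convex and twice continuously differentiable in w ∈ ℝ^d, with ‖∇f‖ ≤ 1 and ∇²f ⪯ I. The *logistic loss* is $\log(1+e^{-\langle w,z\rangle})$, where z is a feature vector in the unit ball multiplied by its label ±1.

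The *empirical risk* and the *true risk* are

$$J(w)=\frac1n\sum_{j,i}f(w;z_{ji})+\frac\lambda2\|w\|^2,\qquad \tilde J(w)=\mathbb E f(w;z)+\frac\lambda2\|w\|^2 .$$

Throughout, 0 < ε, λ ≤ 1, 0 < β ≤ 1/2 and L = 3 log(n/β). We assume

$$K\ \ge\ C\,\frac{(d+L)\,L\,(L+1/\lambda)}{\varepsilon}.\tag{1}$$

The absolute constants $C_1,C_2,C$ are chosen sufficiently large, in that order. *Running time* counts real arithmetic operations and evaluations of ∇f. By (1), each of d, L, 1/λ and 1/ε is at most n.

For V ⪰ 0 and B ≻ 0, the *parallel sum* is $V\!:\!B=V-V(V+B)^{-1}V$. It satisfies (Anderson and Duffin, 1969)

$$x^T(V\!:\!B)x=\min_{x_1+x_2=x}\big(x_1^TVx_1+x_2^TBx_2\big).$$

Hence 0 ⪯ V:B ⪯ V and V:B ⪯ B. Also, if B ⪯ θB′ with θ ≥ 1, then V:B ⪯ θ(V:B′).

## DETAILED DESCRIPTION OF THE PREFERRED EMBODIMENT

### Differential Privacy

Two inputs D and D′ are *adjacent* if they agree on all databases but one. A method 𝓜 is *ε-private* if

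$$P(\mathcal M(D)\in E)\le e^\varepsilon P(\mathcal M(D')\in E)$$

for all adjacent inputs and all events E. No assumption on the data is made for privacy.

The method works in rounds. A round starts from a public classifier c. It has a privacy parameter α ≤ 1, an integer confidence parameter ℓ ≥ 1 and a radius R. With p = d + ℓ, these parameters satisfy

$$K\ge \frac{C_1p(L+1/\lambda)}{\alpha},\qquad C_1\left(\frac p\alpha+\sqrt{\frac{n\ell}\alpha}+\frac{L\sqrt{pm}}\alpha\right)\le R\le 2n.\tag{2}$$

The round aims to turn ‖n∇J(c)‖ ≤ R into ‖n∇J(w)‖ ≤ R/2.

### Determining Summaries Locally

Party j evaluates $g_{ji}=\nabla f(c;z_{ji})$ and forms

$$Y_j=\sum_i g_{ji}+m\lambda c,\qquad V_j=\sum_i g_{ji}g_{ji}^T .$$

The aggregate gradient is $Y=\sum_jY_j=n\nabla J(c)$.

### Determining a Stable Shape for the Noise

The processor iterates

$$N_0=nI,\qquad N_{t+1}=\tfrac12N_t+12\sum_jV_j\!:\!\Big(I+\frac{N_t}K\Big).\tag{3}$$

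It stops at T = ⌈log₂ d⌉ and sets

$$N=N_T,\qquad \sigma^2=\frac{R^2}{200p},\qquad M=\sigma^2I+\frac{12}\alpha N .$$

### Selecting a Private Aggregate Gradient

For b ≥ a², define

$$\psi(a,b)=\min\Big\{\alpha,\ -a+\frac1\alpha\min_{|t|\le\alpha/2}\big(b-2at+t^2\big)\Big\}.$$

For a vector u and a symmetric matrix U ⪰ uuᵀ, let

$$F(y;u,U)=\langle u,y\rangle-\tfrac12\operatorname{tr}(MU)+\min\Big\{600p,\ \sum_j\psi\big(\langle u,Y_j\rangle,\,Y_j^TUY_j\big)\Big\}.$$

Put

$$\Phi(y)=\max_{U\succeq uu^T}F(y;u,U).\tag{4}$$

The **first release** is a vector ỹ drawn from the ball ‖y‖ ≤ 2R with density proportional to $e^{-\Phi(y)}$.

The function ψ is a minimum of affine functions, so (4) is a concave maximization over a convex set. The function Φ is a maximum of affine functions of y, so the density is log-concave.

### Combining the Private Gradient with the Curvature

The processor draws η ∈ ℝ^d with density proportional to $(R+\|\eta\|)^{-(d+11p)}$. The **second release** is the unique solution w of

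$$n\nabla J(w)-n\nabla J(c)+\tilde y=\eta .\tag{5}$$

### Rounding the Releases

Rounding keeps the privacy pure when the computations are approximate. Let $\mathcal G=n^{-3}\mathbb Z^d\cap[-4n,4n]^d$. Each release is clamped to this cube, and each coordinate is rounded randomly and without bias to a neighbouring grid value. With probability $e^{-L}$, the result is then replaced by a uniform point of 𝒢.

The rounded ỹ is projected back onto the ball of radius 2R before it is used in (5). The rounded w starts the next round.

### Schedule of the Rounds

For s ≥ 0, put

$$\ell_s=\lceil\log(8/\beta)\rceil+s,\qquad p_s=d+\ell_s,\qquad \alpha_s=\frac\varepsilon{100}\max\Big\{2^{-s/2},\frac1L\Big\},$$

$$R_s=2^sC_2\Big(\frac{p_0}\varepsilon+\sqrt{\frac{n\ell_0}\varepsilon}\Big).$$

Condition (1) gives 1 ≤ R₀ ≤ n. Let S = ⌈log₂(n/R₀)⌉, so that $n\le R_S\le2n$ and S + 1 ≤ L. Starting at c = 0, run the rounds s = S, S−1, …, 0. The last release is the published classifier ŵ.

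Every round satisfies (2). The condition on K follows from (1), since $p_s\le d+2L$ and $\alpha_s\ge\varepsilon/(100L)$. The lower bound on $R_s$ follows from

$$p_s\le(1+s)p_0,\quad \ell_s\le(1+s)\ell_0,\quad \frac{1+s}{\alpha_s}\le\frac{200\cdot2^s}\varepsilon,\quad \frac{L^2p_0m}{\varepsilon^2}\le\frac n\varepsilon,$$

where the last inequality again uses (1).

## EFFECT OF THE INVENTION

Compared with the guarantee of Pathak, Rane and Raj, the protected unit grows from one record to one database. For independent, identically distributed records and under (1), the total size n replaces $n_{(1)}$, the term growing with K disappears, and 1/λ² becomes 1/λ.

These gains have costs. The method is interactive, and we analyze it with a trusted processor, which generic secure multiparty computation would have to replace. The running time is polynomial but not optimized. Order d/ε parties are necessary (Theorem 5), while (1) asks for a further factor 1/λ and logarithms. When ε tends to zero and n > d²/ε, we do not claim that the term 1/(λεn) is optimal.

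## APPENDIX A

### Proof of Differential Privacy

We first bound the sensitivity of the noise shape. Primes denote quantities computed from an adjacent input.

**Lemma 1.** *For every input, tr N ≤ 25n. For adjacent inputs, N ⪯ (1 + 100L/K)N′ + 48I.*

*Proof.* Since $\operatorname{tr}(V_j\!:\!B)\le m$, we have $\operatorname{tr}N_{t+1}\le\frac12\operatorname{tr}N_t+12n$. Thus $\operatorname{tr}N\le2^{-T}nd+24n\le25n$.

Suppose that party 1 changes. Let $\theta_t=(1+48/K)(1+24/K)^t$. Since T + 2 ≤ 2L, we have $\theta_t\le1+100L/K\le2$ for t ≤ T. We show by induction that $N_t\preceq\theta_tN_t'+48I$, which is clear at t = 0.

Write $B_t=I+N_t/K$. The induction hypothesis gives $B_t\preceq\theta_tB_t'$. Therefore $V_j\!:\!B_t\preceq\theta_t(V_j\!:\!B_t')$ for j ≠ 1, and $V_1\!:\!B_t\preceq\theta_tB_t'$. Substituting in (3),

$$N_{t+1}\preceq\theta_tN_{t+1}'+24I+12\theta_t\Big(I+\frac{N_t'}K\Big)\preceq\theta_{t+1}N_{t+1}'+48I .$$

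The last step uses $N_t'\preceq2N_{t+1}'$. ∎

**Lemma 2.** *Before rounding, the first release is 6α-private for every fixed c. The second is α-private for every fixed c and ‖ỹ‖ ≤ 2R.*

*Proof.* Let h be the distance from a to [−α/2, α/2]. For b ≥ a², the second entry in the definition of ψ is at least

$$-\alpha/2-h+h^2/\alpha\ge-3\alpha/4 .$$

Hence |ψ| ≤ α.

Fix ‖y‖ ≤ 2R, so that $y^TM^{-1}y\le800p$. Since F(y;0,0) = 0, only pairs with F ≥ 0 matter in (4). For such a pair let t = tr(MU), which is at least uᵀMu. Then

$$t/2\le\sqrt{800p\,t}+600p\le t/4+1400p .$$

So the maximum is attained, at a pair with

$$\operatorname{tr}(MU)\le5600p.\tag{6}$$

By Lemma 1, M′ ⪯ (1+ζ)M with $\zeta=100L/K+576/(\alpha\sigma^2)$. Condition (2) gives 2800pζ ≤ α. Evaluating F′ at the maximizer of F,

$$\Phi'(y)\ge\Phi(y)-2800p\zeta-2\alpha\ge\Phi(y)-3\alpha .$$

By symmetry |Φ − Φ′| ≤ 3α on the ball. The normalized densities thus differ by a factor of at most $e^{6\alpha}$.

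For the second release let G(w) = n∇J(w) − n∇J(c). By strong convexity, G is a diffeomorphism of ℝ^d and ‖G(w)‖ ≥ nλ‖w − c‖. If ν is the density of η, then w has density

$$\nu(G(w)+\tilde y)\,\det\big(n\nabla^2J(w)\big).$$

Fix w, and put η = G(w) + ỹ and η′ = G′(w) + ỹ. The summed loss Hessian of one party lies between 0 and mI, so

$$\|\eta-\eta'\|\le m\|w-c\|\le\frac{\|G(w)\|}{\lambda K}\le\frac{2(R+\|\eta\|)}{\lambda K}.$$

For the same reason, $\nabla^2J\preceq(1+1/(\lambda K))\nabla^2J'$. The ratio of the two densities of w is therefore at most

$$\Big(1+\frac2{\lambda K}\Big)^{d+11p}\Big(1+\frac1{\lambda K}\Big)^d\le e^{25p/(\lambda K)}\le e^\alpha .\qquad∎$$

**Theorem 1.** *Under (1), the method has an implementation that is ε-private at the party level and runs in time polynomial in n on every input. Each implemented release is within total variation $e^{-L}$ of the corresponding exact rounded release.*

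*Proof.* We use two standard algorithmic results.

- A Lipschitz concave function on a well-bounded convex body with a separation oracle can be maximized to accuracy τ in time polynomial in the problem size and log(1/τ). See Grötschel, Lovász and Schrijver, *Geometric Algorithms and Combinatorial Optimization*, 1988.
- A density proportional to $e^{-\Phi}$ on a ball, with Φ convex and Lipschitz, can be sampled to total variation τ. The number and bit precision of the evaluations are polynomial in d, in the Lipschitz constant times the radius, and in log(1/τ). See Lovász and Vempala, *Fast algorithms for logconcave functions*, FOCS 2006.

The recursion (3) takes polynomial time. By (6), the program (4) can be restricted to a bounded body, and the Lipschitz constant of Φ times R is O(p). Thus both results apply to the first release.

The vector η has a uniform direction, and ‖η‖/R is a ratio of independent Gamma(d) and Gamma(11p) variables. Equation (5) is a strongly convex problem with condition number at most 1 + 1/λ, which gradient descent solves.

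So for either exact release X, in time poly(n, log(1/τ)) we can produce a vector that can be coupled to lie within τ of X except with probability τ. After rounding, the two laws differ in total variation by at most $\tau(1+\sqrt d\,n^3)$. Choose τ so that this is at most $\frac\alpha2e^{-L}/|\mathcal G|$. Then log(1/τ) = O(dL).

Every grid point has probability at least $e^{-L}/|\mathcal G|$ under the exact rounded law. The implemented probabilities are therefore within a factor $e^{\pm\alpha}$ of the exact ones. This adds 2α to the privacy parameter of each release.

By Lemma 2, a round is 11α-private. By composition, the whole sequence of releases has privacy parameter

$$11\sum_{s=0}^S\alpha_s\le\frac{11\varepsilon}{100}\Big(\frac1{1-2^{-1/2}}+1\Big)\le\frac\varepsilon2.\tag{7}$$

∎

### Analysis of Excess Error

From here on the records are independent and identically distributed. We use the matrix Chernoff bound for adapted sequences, from Joel Tropp, *User-friendly tail bounds for matrix martingales*, 2011.

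**Lemma 3.** *Let $X_j$ be adapted positive semidefinite d×d matrices of norm at most ρ, and let W be the sum of their conditional means.*

- *If W ⪰ μI almost surely, then $\sum_jX_j\succeq\frac\mu2I$ except with probability $de^{-\mu/(8\rho)}$.*
- *If W ⪯ μI almost surely, then $\sum_jX_j\preceq3\mu I$ except with probability $de^{-\mu/\rho}$.*

The next lemma shows that N covers the spread of the parties' gradients, even though c was computed from the same data.

**Lemma 4.** *In each round, except with probability $4ne^{-L}$, the vectors $Z_j=Y_j-Y/K$ satisfy*

$$\max_j\|Z_j\|\le6\sqrt{mL},\qquad \sum_jZ_jZ_j^T\preceq6N+654\,mL^2I.\tag{8}$$

*Proof.* Condition on c. By Bayes' rule, the law of $D_j$ given c and $D_1,\dots,D_{j-1}$ has density

$$\frac{P(c\mid D_1,\dots,D_j)}{P(c\mid D_1,\dots,D_{j-1})}$$

with respect to the law of a fresh database. By (7) and independence, this density lies in [1/2, 2]. Below, 𝔼₀ is expectation over fresh records with c fixed, g = ∇f(c;z), and Γ = 𝔼₀ggᵀ ⪯ I.

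*Lower bound on N.* Let B = I + mΓ. By independence of the records,

$$\mathbb E_0V_jB^{-1}V_j=m(m-1)\Gamma B^{-1}\Gamma+m\,\mathbb E_0\big[(g^TB^{-1}g)\,gg^T\big]\preceq2m\Gamma .$$

For x ≥ 0 we have x/(1+x) ≥ (5x − x²)/9. Applying this to $B^{-1/2}V_jB^{-1/2}$ gives

$$V_j\!:\!B\succeq\tfrac19\big(5V_j-V_jB^{-1}V_j\big),\qquad\text{so}\qquad \mathbb E_0(V_j\!:\!B)\succeq m\Gamma/3 .$$

Put a = 100L, which is at most K/2. Let Q = nΓ + aI and

$$X_j=Q^{-1/2}\Big(V_j\!:\!B+\frac a{6K}I\Big)Q^{-1/2}.$$

The conditional means sum to at least I/6. Since $V_j\!:\!B\preceq B\preceq Q/a$, we have $\|X_j\|\le2/a$. By Lemma 3, except with probability $de^{-L}$,

$$\sum_jV_j\!:\!B\succeq\tfrac1{12}(n\Gamma-aI).$$

On this event $N_t\succeq n\Gamma-aI$ for all t. This holds at t = 0. If it holds at t, then $I+N_t/K\succeq B/2$, and (3) gives

$$N_{t+1}\succeq\tfrac12(n\Gamma-aI)+6\sum_jV_j\!:\!B\succeq n\Gamma-aI .$$

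*Upper bound on the spread.* Let $\xi_j=\sum_i(g_{ji}-\mathbb E_0g)$. Then $\mathbb E_0\xi_j\xi_j^T\preceq m\Gamma$ and $\mathbb E_0\|\xi_j\|\le\sqrt m$. One record changes $\|\xi_j\|$ by at most 2. McDiarmid's inequality and the density bound show that $\|\xi_j\|\le3\sqrt{mL}$ for all j, except with probability $2Ke^{-2L}$.

Let Q₁ = nΓ + 9mL²I. Apply Lemma 3, with ρ = 1/L and μ = 2, to

$$Q_1^{-1/2}\xi_j\xi_j^TQ_1^{-1/2}\,\mathbf 1\{\|\xi_j\|\le3\sqrt{mL}\}.$$

Except with a further probability $de^{-2L}$, we obtain

$$\sum_j\xi_j\xi_j^T\preceq6Q_1\preceq6N+(600L+54mL^2)I .$$

Finally, $Z_j$ is $\xi_j$ minus the average of $\xi_1,\dots,\xi_K$. Hence $\|Z_j\|\le2\max_i\|\xi_i\|$ and $\sum_jZ_jZ_j^T\preceq\sum_j\xi_j\xi_j^T$. ∎

We now show that on such data the first release is essentially Y plus Gaussian noise of covariance M.

**Lemma 5.** *Fix an input and a point c for which (8) holds and ‖Y‖ ≤ R. Before rounding, ‖ỹ − Y‖ ≤ R/5 except with probability $e^{-\ell}+2e^{-2L}$.*

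*Proof.* We have $\sum_jY_jY_j^T=\sum_jZ_jZ_j^T+YY^T/K$. So (2) and (8) give

$$\sum_jY_jY_j^T\preceq\frac\alpha2M,\qquad \|Y_j\|\le\frac RK+6\sqrt{mL}\le\frac{\alpha\sigma}{8\sqrt L}.\tag{9}$$

Use the coordinates $x=M^{-1/2}(y-Y)$. Put $a_j=M^{-1/2}Y_j$, so that $\|a_j\|\le\alpha/(8\sqrt L)$. Define

$$\mathcal K=\{x:\ |\langle x,a_j\rangle|\le\alpha/2\text{ for all }j\},\qquad \Delta(x)=\operatorname{dist}(x,\mathcal K).$$

*Upper bound on Φ.* Suppose x ∈ 𝒦, and let $u_0=M^{-1/2}x$. For any feasible (u,U), the matrix

$$E=U-uu_0^T-u_0u^T+u_0u_0^T$$

satisfies $E\succeq(u-u_0)(u-u_0)^T\succeq0$. Choosing $t=\langle u_0,Y_j\rangle$ in the definition of ψ bounds the j-th term of the sum in F by

$$-\langle u,Y_j\rangle+Y_j^TEY_j/\alpha .$$

Summing, and using (9) and $y-Y=Mu_0$,

$$F(y;u,U)\le u^TMu_0-\tfrac12\operatorname{tr}(MU)+\tfrac12\operatorname{tr}(ME)=\tfrac12u_0^TMu_0 .$$

Therefore

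$$\Phi(y)\le\tfrac12\|x\|^2\qquad\text{for }x\in\mathcal K.\tag{10}$$

*Lower bound on Φ.* Let ‖y‖ ≤ 2R, and let x̄ be the projection of x onto 𝒦. Then ‖x̄‖ ≤ ‖x‖ ≤ 3R/σ. Take $u=M^{-1/2}\bar x$ and U = uuᵀ.

For |a| ≤ α/2 we have ψ(a,a²) = −a. The sum in F thus equals −⟨u,Y⟩, which is at most 3R²/σ² = 600p. Consequently

$$\Phi(y)\ge\langle\bar x,x\rangle-\tfrac12\|\bar x\|^2=\tfrac12\|x\|^2-\tfrac12\Delta(x)^2.\tag{11}$$

*The normalizing constant.* Let X be a standard Gaussian vector. The set 𝒦/2 has Gaussian measure at least $1-2Ke^{-2L}\ge1/2$, and its $2\sqrt L$-neighbourhood lies in 𝒦.

By the Gaussian isoperimetric inequality, X is farther than r from a set of measure at least 1/2 with probability at most $e^{-r^2/2}$. Hence

$$P(\Delta(X)>t)\le e^{-(t+2\sqrt L)^2/2}\qquad(t\ge0).$$

It follows that $P(X\notin\mathcal K)\le e^{-2L}$ and

$$\mathbb E\,e^{\Delta(X)^2/2}=1+\int_0^\infty te^{t^2/2}P(\Delta(X)>t)\,dt\le1+e^{-2L}.$$

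By (11), the normalizing constant of $e^{-\Phi}$ in the coordinates x is at most $(2\pi)^{d/2}(1+e^{-2L})$.

*Conclusion.* By Gaussian concentration, except with probability $e^{-\ell}$,

$$\|M^{1/2}X\|^2\le2\operatorname{tr}M+4\ell\|M\|\le4\sigma^2p+\frac{1800\,\ell n}\alpha\le\frac{R^2}{25}.$$

Here we used tr N ≤ 25n and (2). Every y within R/5 of Y lies in the sampling ball. Integrating (10) over those y with x ∈ 𝒦 gives

$$P\big(\|\tilde y-Y\|\le R/5\big)\ge\frac{1-e^{-\ell}-e^{-2L}}{1+e^{-2L}}\ge1-e^{-\ell}-2e^{-2L}.\qquad∎$$

These lemmas give the bound on the empirical excess risk.

**Theorem 2.** *Under (1), for independent and identically distributed records, with probability at least 1 − β,*

$$J(\hat w)-\min J=O\left(\frac{\log(1/\beta)}{\lambda\varepsilon n}+\frac{(d+\log(1/\beta))^2}{\lambda\varepsilon^2n^2}\right),\tag{12}$$

*with an absolute implied constant.*

*Proof.* Write ‖η‖/R = A₁/A₂, with independent A₁ ~ Gamma(d) and A₂ ~ Gamma(11p). Then

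$$P(\|\eta\|>R/5)\le\mathbb E\,e^{A_1/2-A_2/10}=2^d(1.1)^{-11p}\le e^{-\ell}.$$

Equation (5) says that n∇J(w) = Y − ỹ + η. If a round starts with ‖Y‖ ≤ R, and the conclusions of Lemmas 4 and 5 and the bound on η hold, this vector has norm at most 2R/5, apart from rounding.

In that case ‖ỹ‖ ≤ 4n and ‖w‖ ≤ 2/λ ≤ 2n, so clamping has no effect. The map n∇J is 2n-Lipschitz. Rounding both releases to the grid therefore adds at most $(1+2n)\sqrt d\,n^{-3}\le R/10$. The uniform replacements and the implementation errors have total probability at most $4e^{-L}$.

So the probability that round s starts with gradient norm at most $R_s$ and ends above $R_s/2$ is at most $2e^{-\ell_s}+5ne^{-L}$. These probabilities sum to at most β.

The first round starts with $\|n\nabla J(0)\|\le n\le R_S$. By induction, ‖n∇J(ŵ)‖ ≤ R₀/2 with probability at least 1 − β. Strong convexity gives

$$J(\hat w)-\min J\le\frac{\|\nabla J(\hat w)\|^2}{2\lambda}\le\frac{R_0^2}{8\lambda n^2}.\qquad∎$$

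We next pass to the true risk.

**Theorem 3.** *Assume in addition that f(w;z) = φ(⟨w,z⟩), where ‖z‖ ≤ 1 and φ is convex and 1-Lipschitz. Then $\tilde J(\hat w)-\min\tilde J$ obeys the bound in (12) with probability at least 1 − 2β.*

*Proof.* For such losses, Theorem 1 of Sridharan, Shalev-Shwartz and Srebro (*Fast rates for regularized objectives*, NIPS 2008) states that, with probability at least 1 − β, every w satisfies

$$\tilde J(w)-\min\tilde J\le2\big(J(w)-\min J\big)+\frac{16\,(32+\log(1/\beta))}{\lambda n}.$$

Combine this with Theorem 2. ∎

Theorem 3 covers the logistic loss. The choice φ(t) = −t and λ = 1 covers mean estimation, since the true excess risk is then ½‖ŵ − 𝔼z‖².

### Databases of Unequal Sizes

Let the public sizes be $n_1\ge\dots\ge n_K\ge1$, with total n. Write $n_{>k}=\sum_{j>k}n_j$.

**Theorem 4.** *Let k be the right side of (1), rounded up, and suppose K > k. Then Theorems 1 and 3 hold for these databases, with $n_{>k}$ in place of n in the risk bound.*

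*Proof.* Put $m=\max\{1,\lfloor n_{>k}/(2k)\rfloor\}$, so that $km\ge n_{>k}/4$. We form k disjoint groups of parties, each holding at least m records.

If $n_k\ge m$, take the k largest parties. Otherwise m ≥ 2, and every party after the k-th has fewer than m records. Add these parties to a group one at a time, closing the group once it has at least m records. Each closed group has fewer than 2m records. Since $n_{>k}\ge2km$, at least k groups are closed.

Keep m records from each group, and run the method with the groups as parties. Condition (1) holds for them, and replacing one database changes at most one group. ∎

The smallest database therefore places no limit on the accuracy.

### Optimality of the Bound

The following standard packing argument shows that the logistic loss itself forces both terms.

**Theorem 5.** *Let d ≥ max{24, 1/λ}, k′ = ⌊d/(64ε)⌋ and $n'=n_{>k'}$. Consider any party-level ε-private method for the logistic loss.*

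*(a) If n′ ≥ d/(λε), then for some distribution its true excess risk is, with probability at least 1/2,*

$$\Omega\Big(\frac1{\lambda n'}+\frac{d^2}{\lambda\varepsilon^2n'^2}\Big).$$

*(b) If K ≤ d/(32ε), then for some distribution its true excess risk is at least λ/72 with probability at least 1/2, whatever the database sizes.*

*Proof.* By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ vectors v ∈ {±1}^d at pairwise Hamming distance at least d/4. We assign a record distribution to each v. Suppose that every resulting output law has Kullback–Leibler divergence at most d/32 from one reference law. Since d ≥ 24, Fano's inequality then shows that any decoder of a uniformly chosen v fails with probability at least 1/2.

*First family.* Let $z=\pm e_i$ with probability $(1\pm\gamma v_i)/(2d)$, where γ² = d/(64n′). The reference has γ = 0. Each record contributes divergence at most γ². Apply the chain rule to the n′ records outside the k′ largest databases, and group privacy to those k′ databases. The output divergence is at most n′γ² + εk′ ≤ d/32.

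The true risk is a sum over the coordinates of

$$\frac1d\Big(\log\big(2\cosh(w_i/2)\big)-\frac{\gamma v_iw_i}2\Big)+\frac\lambda2w_i^2 .$$

Each summand has slope $-\gamma v_i/(2d)$ at zero and second derivative at most 5λ/4. A coordinate with $v_iw_i\le0$ therefore costs at least γ²/(10λd²). An excess risk below γ²/(80λd) leaves fewer than d/8 wrong signs and identifies v. This proves the first term of (a).

*Second family.* Let $z=v/\sqrt d$ with probability γ ≤ λ, and z = 0 otherwise. The reference input consists of zeros. By convexity of the divergence and group privacy, the output divergence is at most ε times the expected number of nonzero databases.

The true minimizer is $tv/\sqrt d$, where $\lambda t=\gamma/(1+e^t)$. Thus t ≤ 1/2, and so t ≥ γ/(3λ). Distinct minimizers are at least t apart. By strong convexity, an excess risk below γ²/(72λ) identifies v.

For the second term of (a), take γ = d/(64εn′), which gives divergence at most ε(k′ + γn′) ≤ d/32. For (b), take γ = λ, which gives divergence at most εK ≤ d/32. ∎

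For equal sizes, (1) implies n′ ≥ n/2 ≥ d/(λε). Fix β = 1/8 and let d ≥ max{24, 1/λ}. Theorems 3 and 5 then agree up to a constant factor when ε is constant, and also for every ε ≤ 1 when n ≤ d²/ε. Applied to n databases of one record each, Theorem 5 gives the same lower bound for record-level privacy.

## CLAIMS

What has been proved, for 0 < ε, λ ≤ 1, is:

1. Under (1), for convex, twice continuously differentiable, 1-Lipschitz and 1-smooth losses, the method runs in polynomial time and is purely ε-differentially private against the replacement of any one database.

2. For independent, identically distributed records, the classifier of claim 1 has empirical excess risk (12) with probability 1 − β. For logistic regression and mean estimation on the unit ball, its true excess risk obeys the same bound with probability 1 − 2β.

3. For unequal public sizes and K > k, where k is the right side of (1) rounded up, the true-risk bound of claim 2 holds with n replaced by the number of records outside the k largest databases.

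4. For logistic regression with equal sizes, fixed confidence and d ≥ max{24, 1/λ}, the true-risk bound of claim 2 is optimal up to a constant factor if ε is constant or n ≤ d²/ε. This holds even among methods that protect only single records and have unlimited running time.
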